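# Reverse KL over Stick-Breaking Mixtures Is Near-Optimal in Uniform Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with the reverse KL divergence is expected to drop minor modes and underestimate tails. We prove that neither happens at the optimum over a stick-breaking Gaussian mixture base, even when all component variances are at least $\sigma^2$ and the family is misspecified. If the log-posterior is $G$-Lipschitz, every $k$-dimensional marginal of the optimum is within a factor $\exp\{6(\sqrt k+\sigma G)^2\}$ of the true marginal at every point, in any ambient dimension. Our main theorem shows that, for $\sigma G\le1$, the uniform relative error of the optimum matches that of the best mixture, up to a logarithmic factor and a term $\exp\{-c/(\sigma G)^2\}$. For Student-type tails, the ratio of the optimum to the posterior converges at infinity to the exponential of the optimal divergence, so the tails are slightly overweighted. We also identify the directional tail indices of the optimum without smoothness assumptions, and determine the required truncation level up to a logarithmic factor.

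## 1 Introduction

Variational inference (VI) replaces a posterior density $p$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$, or equivalently maximizes the evidence lower bound (ELBO). This objective gives little weight to rare events. Deleting a region of posterior probability $\delta$ costs about $\delta$, although it makes the importance weights $p/q$ infinite there. A small divergence therefore says nothing about a sufficiently minor mode or a sufficiently remote tail.

Han, Hwang and Chang (2025) address both defects. They use a stick-breaking mixture as the base of a normalizing flow to counter mode seeking. They then estimate tail indices from the unnormalized density and impose them through component-wise transforms. Their work raises a basic question: what does the ELBO do to modes and tails once the base is an unrestricted mixture?

The question is not settled by the universality of Gaussian mixtures. At any fixed resolution $\sigma$, the optimal divergence is typically positive, and it exceeds the probability of every remote enough tail event. We show that the optimum nevertheless fits those events, and we make three contributions.

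First, we prove a two-sided pointwise bound on the ratio of the optimum to the posterior. For marginals, the bound does not involve the ambient dimension (Theorem 3.1). Second, we prove that minimizing the reverse KL divergence nearly minimizes $\sup_z|\log(q(z)/p(z))|$ (Theorem 3.2). This is our main result. Third, we determine the tails of the optimum (Theorems 3.3 and 3.4) and the number of components needed to reach a given depth in them (Theorem 3.5). No tail index is estimated or supplied in any of these results.

### 1.1 Related Works

Jaini et al. (2020) and Liang et al. (2022) showed that Lipschitz flows cannot turn a Gaussian base into a heavy-tailed law. The remedies alter the base or the map, as in Hickling and Prangle (2024), Han et al. (2025) and Ghafourpour et al. (2026). The obstruction applies to each finite Gaussian mixture, but not to their limits.

Guarantees for mixture VI are stated in averaged divergences. Boosting (Guo et al., 2016; Miller et al., 2017) has KL convergence rates under curvature conditions (Locatello et al., 2018). Huix et al. (2024) bound the KL error of $K$ fixed-variance Gaussians by $O(\log K/K)$ for suitable targets that are themselves such mixtures. Campbell and Li (2019) show that KL boosting can degenerate on heavy-tailed targets, and they adopt the Hellinger distance instead. These bounds do not control the relative error of events rarer than the approximation error. We know of no earlier result that does so for the reverse KL optimum over mixtures.

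The closest mathematical work concerns the amplitude-constrained Gaussian channel. Its optimality conditions (Smith, 1971) are ours with a constant target and means confined to an interval. Zhang (1994) showed that the optimal output density is asymptotically uniform in the interior. Wang et al. (2025) bounded its maximum, and Firdaus et al. (2026) proved that it is exponentially flat. The constant-target case of Lemma A.3 is a statement of this last kind. Here the target is nonconstant, multivariate and in general not representable by the family.

Our proof adapts the weighted-norm approach to maximum-norm estimates for finite elements (see Schatz and Wahlbin, 1982). It also uses iterated integration by parts for Gaussian mixtures, in the manner of Jiang and Zhang (2009).

## 2 Theoretical Background

### 2.1 Variational Inference with a Mixture Base

Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. Throughout, $p$ is a positive probability density on $\mathbb R^d$ with $|\log p(z)|\le Ce^{C|z|}$ for some $C$. For $\sigma>0$, let

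$$\mathcal Q_\sigma=\{\rho\ast\varphi_{\sigma^2}:\ \rho\text{ a probability measure on }\mathbb R^d\}.$$

The expected weights of a generalized stick-breaking process can be any positive sequence summing to one. Also, a Gaussian with covariance $\Sigma\succeq\sigma^2I$ belongs to $\mathcal Q_\sigma$. Thus $\mathcal Q_\sigma$ is the total variation closure of the stick-breaking bases of Han et al. (2025) with variance floor $\sigma^2$. Define

$$q_\sigma=\arg\min_{r\in\mathcal Q_\sigma}\mathrm{KL}(r\|p),\qquad \kappa=\mathrm{KL}(q_\sigma\|p).$$

The minimizer exists and is unique. Finite mixtures approach the value $\kappa$, and every sequence that does so converges to $q_\sigma$ (Lemma A.1).

A shared flow needs no separate treatment. A diffeomorphism $T$ preserves divergences and density ratios, so for the family $T_\#\mathcal Q_\sigma$ our results apply with $p$ replaced by $p_T=(p\circ T)|\det DT|$.

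### 2.2 Heavy-Tailed Targets

**Definition 2.1 (Directional tail index).** For a finite measure $\lambda$ and a unit vector $v$, let

$$\alpha_v(\lambda)=\sup\Big\{a\ge0:\ \int\langle v,z\rangle_+^a\,\lambda(dz)<\infty\Big\}.$$

This is the usual index when the projection has a regularly varying tail. It is infinite for light tails.

**Assumption 2.1.** The function $\log p$ is $G$-Lipschitz.

This assumption allows exponential and heavier tails, with different indices in different directions. It is preserved by mixing, with the same $G$. It therefore places no restriction on the number, separation or weights of the modes.

## 3 Main Results

### 3.1 Mode and Tail Coverage

For a subspace $E$, let $f^E$ be the marginal density of $f$ under orthogonal projection onto $E$.

**Theorem 3.1 (Coverage).** *Under Assumption 2.1, $\kappa\le\sigma^2G^2/2$ for every $\sigma>0$, and the following hold.*

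*(a) For every subspace $E$ of dimension $k\in\{1,\dots,d\}$ and every $x\in E$,*

$$e^{-6(\sqrt k+\sigma G)^2}\le\frac{q_\sigma^E(x)}{p^E(x)}\le e^{(\sqrt k+\sigma G)^2}.$$

*(b) If $\sigma G\le1$, then for every unit vector $v$ and every $t\in\mathbb R$,*

$$\left|\frac{\Pr_{q_\sigma}(\langle v,Z\rangle>t)}{\Pr_p(\langle v,Z\rangle>t)}-1\right|\le C\sigma G,$$

*where $C$ is an absolute constant.*

Taking $k=d$ shows that the importance weights are bounded and that no mode is lost, however small its weight. Part (b) controls one-sided credible intervals at all levels simultaneously.

The order $\sigma^2G^2$ in (a) cannot be improved. For $r\in\mathcal Q_\sigma$ on the line, $\log r(z)+z^2/(2\sigma^2)$ is convex. Comparing its values at $0$ and $\pm\sigma^2G$ shows that $\|\log(r/p)\|_\infty\ge\sigma^2G^2/4$ when $p\propto e^{-G|z|}$.

### 3.2 Uniform Near-Optimality

The smallest uniform relative error available in the family is

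$$\eta_\sigma=\inf_{r\in\mathcal Q_\sigma}\|\log(r/p)\|_\infty.$$

**Theorem 3.2 (Near-optimality).** *There are $C,c>0$, depending only on $d$, such that under Assumption 2.1 with $\sigma G\le1$,*

$$\|\log(q_\sigma/p)\|_\infty\le C\,\eta_\sigma\log^{d/2}(2+1/\eta_\sigma)+C\exp\{-c/(\sigma G)^2\}.$$

*The first term is read as zero when $\eta_\sigma=0$.*

Thus an objective built specifically to control the worst-case density ratio could do little better than the ELBO. The proof tests the optimality conditions against a weight that magnifies the neighborhood of one point, however small $p$ is there. The difficulty is that multiplication by this weight does not commute with Gaussian convolution, and deconvolution is unstable. We control the commutator by the approximation error itself, up to an exponentially small remainder.

**Corollary 3.1 (Rates).** *Suppose Assumption 2.1 holds, and let $\sigma\to0$.*

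*(a) If $\log p$ has bounded continuous derivatives of orders $1,\dots,2n$, then $\|\log(q_\sigma/p)\|_\infty=O(\sigma^{2n}\log^{d/2}(1/\sigma))$.*

*(b) If $p$ is smooth and $|\Delta^jp|\le L^{2j}(2j)!\,p$ for all $j\ge1$, then $\|\log(q_\sigma/p)\|_\infty\le Ce^{-c/\sigma^2}$, where $C,c>0$ depend only on $d,G,L$.*

### 3.3 Tail Recovery

Where the log-density flattens, the tail of the optimum can be computed exactly, at any resolution.

**Theorem 3.3 (Exact tails).** *Suppose Assumption 2.1 holds and $\sigma>0$. If $p(z_n+x)/p(z_n)\to1$ for every $x$, then $q_\sigma(z_n)/p(z_n)\to e^\kappa$. In particular, if $\nabla\log p(z)\to0$ as $|z|\to\infty$, then*

$$q_\sigma(z)\sim e^{\kappa}\,p(z)\qquad(|z|\to\infty).$$

In the latter case the optimum reproduces the tail indices, the slowly varying factors and the relative probabilities of all joint extremes. It also gives every remote event *more* mass than the posterior does, unless $p\in\mathcal Q_\sigma$.

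We next drop Assumption 2.1. Let

$$\ell(\mu)=-\mathrm{KL}(\mathcal N(\mu,\sigma^2I)\|p),$$

which is the ELBO of a single component up to an additive constant. Tile $\mathbb R^d$ by cubes $Q$ of side $\sigma$, and let $\lambda_\sigma$ put mass $\sup_Qe^\ell$ at the center of each $Q$.

**Theorem 3.4 (Tail indices of general targets).** *The measure $\lambda_\sigma$ is finite, and for every unit vector $v$,*

$$\alpha_v(q_\sigma)=\alpha_v(\lambda_\sigma)\ge\alpha_v(p).$$

*Equality holds for every $v$ if $(\log p)\ast\varphi_{\sigma^2}-\log p$ is bounded below. This is the case, in particular, if $\Delta\log p$ is bounded below.*

A tail is therefore lost only when single components fit it increasingly badly. Its small probability is not the cause.

### 3.4 Truncation

Let $q_{\sigma,K}$ minimize the divergence among mixtures of at most $K$ components with covariance $\sigma^2I$. Let $U_\tau=\{z:\sigma^dp(z)\ge\tau\}$, and let $n(\tau)$ be the least number of balls of radius $\sigma$ that cover $U_\tau$.

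**Theorem 3.5 (Truncation level).** *Suppose Assumption 2.1 holds, $0<\tau\le1/2$ and $\Pr_p(U_\tau)\ge1/2$. There is $C$, depending only on $d$ and $\sigma G$, such that $K\ge C\,n(\tau/C)\log^d(1/\tau)$ implies*

$$q_{\sigma,K}\le Cp\ \text{ on }\mathbb R^d,\qquad q_{\sigma,K}\ge p/C\ \text{ on }U_\tau.$$

*Conversely, suppose a $K$-component mixture with covariance $\sigma^2I$ satisfies these two bounds with some constant $B$. Then $K\ge n(\tau)/C'$, where $C'$ depends only on $d$, $\sigma G$ and $B$.*

## 4 Examples

### 4.1 Multimodal Targets with Heavy Tails

By Cauchy's estimates, the hypothesis of Corollary 3.1(b) holds when $\log p$ extends holomorphically, with bounded gradient, to a tube around $\mathbb R^d$. This covers multivariate Student-$t$ densities, their products, and logistic regression posteriors with Student-$t$ priors. The hypothesis is preserved by finite mixtures.

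For a finite mixture of multivariate Student-$t$ densities, the uniform relative error is therefore at most $Ce^{-c/\sigma^2}$. The constants do not depend on the locations or weights of the modes. Theorem 3.3 applies as well.

Mixtures of Gaussian $\times$ Student-$t$ components, like those in the experiments of Han et al. (2025), violate Assumption 2.1. Their log-densities have Hessians bounded below, so all their directional indices are still recovered, by Theorem 3.4.

### 4.2 The Role of the Flow

Let $p$ be a multivariate Student-$t$ density. Covering the ball of radius $R$ in the sense of Theorem 3.5 requires at least order $R^d$ components. Now apply $T=\sinh$ in each coordinate. Then $p_T$ satisfies Assumption 2.1 and decays exponentially, so $O(\log^{2d}R)$ components suffice. Here a tail transform yields an exponential saving, and it does not need to know the index.

A flow can also be indispensable. Let $X$ have a Student-$t$ law, and let $Y\mid X\sim\mathcal N(0,(1+X^2)^{-1})$. Then

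$$\ell(\mu)\le C+\log(1+|\mu_1|)-\tfrac12(\sigma^2\mu_1^2+\mu_2^2).$$

By Theorem 3.4, $q_\sigma$ has all moments for every $\sigma$, so the tail of $X$ is lost. The flow $T(x,y)=(x,y/\sqrt{1+x^2})$ makes $p_T$ a Student-$t$ $\times$ Gaussian product and restores that tail index.

## 5 Conclusion

For log-Lipschitz posteriors, the reverse KL optimum over a mixture base covers all modes and tails. When $\sigma G\le1$, it is nearly the best available approximation in uniform relative error.

The results concern global optima and do not show that stochastic gradient training reaches them. They allow a shared flow but not separate transforms for each component. We do not know whether the logarithmic factor or the exponential term in Theorem 3.2 can be removed.

## References

- Abramowitz, M. and Stegun, I. (1964). *Handbook of Mathematical Functions*.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
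- Campbell, T. and Li, X. (2019). Universal boosting variational inference. arXiv:1906.01235.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Firdaus, I. M. T. H., Barletta, L. and Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.
- Ghafourpour, L., Chewi, S., Figalli, A. and Pooladian, A.-A. (2026). Variational inference via radial transport. arXiv:2602.17525.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- Guo, F., Wang, X., Fan, K., Broderick, T. and Dunson, D. (2016). Boosting variational inference. arXiv:1611.05559.
- Han, S., Hwang, J. and Chang, W. (2025). Stick-breaking mixture normalizing flows with component-wise tail adaptation for variational inference. arXiv:2510.07965.
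- Hickling, T. and Prangle, D. (2024). Flexible tails for normalizing flows. arXiv:2406.16971.
- Huix, T., Korba, A., Durmus, A. and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012.
- Jaini, P., Kobyzev, I., Yu, Y. and Brubaker, M. (2020). Tails of Lipschitz triangular flows. *ICML*.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.* 4.
- Liang, F., Mahoney, M. and Hodgkinson, L. (2022). Fat-tailed variational inference with anisotropic tail adaptive flows. *ICML*.
- Locatello, F., Khanna, R., Ghosh, J. and Rätsch, G. (2018). Boosting variational inference: an optimization perspective. arXiv:1708.01733.
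- Miller, A., Foti, N. and Adams, R. (2017). Variational boosting: iteratively refining posterior approximations. arXiv:1611.06585.
- Schatz, A. and Wahlbin, L. (1982). On the quasi-optimality in $L_\infty$ of the $\mathring H^1$-projection into finite element spaces. *Math. Comp.* 38.
- Smith, J. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inform. Control* 18.
- Wang, H., Barletta, L. and Dytso, A. (2025). An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel. arXiv:2512.22691.
- Zhang, Z. (1994). *Discrete Noninformative Priors*. PhD thesis, Yale University.

# Supplementary Material

## A Theoretical Details

Except in Section A.5, we rescale so that $\sigma=1$, which replaces $G$ by $\sigma G$. Write $\varphi=\varphi_1$, and let $\xi$ be standard normal. We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5): for $L$-Lipschitz $\Psi$,

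$$e^\Psi\ast\varphi\le e^{L^2/2}\,e^{\Psi\ast\varphi}.\tag{1}$$

Together with Jensen's inequality, this shows that a function $f$ on $\mathbb R^k$ with $G$-Lipschitz logarithm satisfies

$$e^{-G\sqrt{sk}}f\le f\ast\varphi_s\le e^{G\sqrt{sk}+sG^2/2}f.\tag{2}$$

### A.1 Optimality Conditions

Set

$$q=e^{-\kappa}q_\sigma=\nu\ast\varphi,\qquad u=\log(q/p),\qquad F=u\ast\varphi,$$

where $\nu$ has mass $e^{-\kappa}$. For a finite measure $\rho$ with $r=\rho\ast\varphi$, let

$$J(\rho)=\int\big(r\log(r/p)-r+p\big).$$

If $\rho$ is a probability measure, then $\min_{t>0}J(t\rho)=1-e^{-\mathrm{KL}(r\|p)}$, attained at $t=e^{-\mathrm{KL}(r\|p)}$.

**Lemma A.1.** *(i) The minimizer $q_\sigma$ exists and is unique, and*

$$\mathrm{KL}(r\|p)\ge\kappa+\mathrm{KL}(r\|q_\sigma)\qquad(r\in\mathcal Q_\sigma).$$

*The infimum over finite mixtures is $\kappa$. The function $F$ is continuous, and*

$$F\ge0\ \text{ on }\mathbb R^d,\qquad F=0\quad\nu\text{-a.e.}\tag{3}$$

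*(ii) A minimizer $q_{\sigma,K}$ exists. Define $q,\nu,u,F$ from it and its divergence in the same way. Then $\nu$ minimizes $J$ among measures with at most $K$ atoms, and $F=0$ at its atoms.*

*Proof.* A single Gaussian has finite divergence from $p$. Sublevel sets of $\mathrm{KL}(\cdot\|p)$ are weakly compact, and tightness of $\rho_n\ast\varphi$ implies tightness of $\rho_n$. The probability measures with at most $K$ atoms form a closed set. Hence both minimizers exist, and $q_\sigma$ is unique by strict convexity. The displayed inequality is the Pythagorean inequality for minimizers over convex sets (Csiszár, 1975, Theorem 2.2).

Since $ce^{-|z|^2}\le q(z)\le1$ for some $c>0$, the function $F$ is finite and continuous. The Pythagorean inequality with $r=\varphi(\cdot-\mu)$ gives $F(\mu)\ge0$. As $\int q|u|<\infty$, Fubini's theorem gives $\int F\,d\nu=\int qu=0$. This proves (3).

By dominated convergence, $J(\nu|_{B(0,R)})\to J(\nu)$ as $R\to\infty$. Dominated convergence also shows that $J$ is continuous along weakly convergent discretizations supported in a fixed ball. So finite mixtures approach $\kappa$.

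In (ii), minimality of $J(\nu)$ follows from the formula for $\min_tJ(t\rho)$. The derivative of $J$ in the weight of an atom $\mu$ is $F(\mu)$, so it vanishes. ∎

**Lemma A.2.** *If $F=0$ $\nu$-a.e., then for every measurable $\Psi$ of at most quadratic growth,*

$$\int e^{\Psi\ast\varphi}\,d\nu\le\int e^\Psi p.\tag{4}$$

*In particular, for every subspace $E$ of dimension $k$,*

$$q^E\le e^{k/2}\,p^E\ast\varphi.\tag{5}$$

*If $F\ge0$, then*

$$q\ast\varphi\ge\exp\{(\log p)\ast\varphi\}.\tag{6}$$

*Proof.* For $\nu$-almost every point, Jensen's inequality gives

$$e^{\Psi\ast\varphi}=e^{(\Psi-u)\ast\varphi}\le e^{\Psi-u}\ast\varphi.$$

The $\nu$-integral of the right side is $\int e^{\Psi-u}q=\int e^\Psi p$, which proves (4).

For (5), let $\Pi$ be the projection onto $E$ and take $\Psi(y)=\log\varphi(\Pi y-x)$, with $\varphi$ the Gaussian density on $E$. Then $\Psi\ast\varphi=\Psi-k/2$.

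Finally, $\log(q\ast\varphi)\ge(\log q)\ast\varphi=F+(\log p)\ast\varphi$, which gives (6). ∎

### A.2 Proof of Theorem 3.1

By (6) and (1),

$$q\ast\varphi\ge e^{-G^2/2}\,p\ast\varphi.\tag{7}$$

Integrating gives $\kappa\le G^2/2$. Inequality (7) passes to marginals, and $\log p^E$ is $G$-Lipschitz.

*(a)* By (5) and (2), $q^E\le e^{(\sqrt k+G)^2/2}p^E$. Multiplying by $e^\kappa$ gives the upper bound.

On $\mathbb R^k$ we have $\varphi_2=2^{k/6}\varphi_1^{1/3}\varphi_4^{2/3}$. Hölder's inequality with respect to the mixing measure therefore gives

$$(q^E\ast\varphi)^3\le2^{k/2}\,q^E\,(q^E\ast\varphi_3)^2.\tag{8}$$

By (7), (5) and (2),

$$q^E\ast\varphi\ge e^{-G^2/2-G\sqrt k}p^E,\qquad q^E\ast\varphi_3\le e^{k/2+2G\sqrt k+2G^2}p^E.$$

Substituting into (8) yields

$$\log(q^E/p^E)\ge-\tfrac32k-7G\sqrt k-\tfrac{11}2G^2\ge-6(\sqrt k+G)^2.$$

Since $q_\sigma\ge q$, the lower bound follows.

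*(b)* Let $f$ and $g$ be the marginals of $p$ and $q$ along $v$, and let $S=\int_t^\infty f$. All constants in this part are absolute. Because $\log f$ is $G$-Lipschitz, $f(t)\le GS$.

Put $\psi(x)=\min\{1,e^{2G(x-t)}\}$. Then $\int\psi f\le S+f(t)/G\le2S$. The function $\Psi(y)=\log(\psi\ast\varphi)(\langle v,y\rangle)$ is $2G$-Lipschitz, so (1) and (4) give

$$\int\psi\,(g\ast\varphi)=\int(e^\Psi\ast\varphi)\,d\nu\le e^{2G^2}\int e^\Psi p=e^{2G^2}\int\psi\,(f\ast\varphi).$$

By (7), the function $D=g\ast\varphi-e^{-G^2/2}f\ast\varphi$ is nonnegative. Hence, using (2),

$$0\le\int_t^\infty D\le\int\psi D\le(e^{2G^2}-e^{-G^2/2})\int\psi\,(f\ast\varphi)\le CG^2S.$$

For $w\in\{f,g\}$ we have $w\le Cf$, and so

$$\Big|\int_t^\infty(w\ast\varphi-w)\Big|\le\int w(x)\Pr(\xi>|x-t|)\,dx\le Cf(t)\le CGS.$$

Thus $|\int_t^\infty g-S|\le CGS$. Finally, $e^\kappa=1+O(G^2)$. ∎

### A.3 A Localization Lemma

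**Lemma A.3.** *For every $A\ge1$ there are $c_0,C_0>0$, depending only on $d$ and $A$, with the following property. Let $N\ge1$ be an integer and put $a=c_0/\sqrt N$. Let $P>0$ have $a$-Lipschitz logarithm, with $P(0)=1$. Let $m$ be a signed Radon measure with $|m|\ast\varphi_2\le AP$, and put $h=m\ast\varphi$. Suppose that a measurable function $u$ satisfies:*

1. *$u=\theta h/P+\varepsilon$, for functions $\theta,\varepsilon$ with $A^{-1}\le\theta\le A$ and $|\varepsilon|\le\eta$;*
2. *the measure $(u\ast\varphi)\,m$ is nonpositive.*

*Then $|h(0)|\le C_0N^{d/2}(\eta+e^{-N})$.*

*Proof.* Take $c_0\le1/(12d)$. Until $c_0$ is fixed in Step 3, constants $C$ depend only on $d$ and $A$. Define

$$\omega(y)=e^{-a|y|},\qquad\|f\|^2=\int f^2\omega P^{-2},\qquad B_k=\max_{|\beta|=k}\|\partial^\beta h\|,\qquad M=a^{-d/2}.$$

Then $\int\omega=CM^2$.

Let $H_\beta$ be the probabilists' Hermite polynomials. Cramér's inequality (Abramowitz and Stegun, 1964, 22.14.17) gives

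$$|H_\beta(x)|\le C\sqrt{\beta!}\,e^{|x|^2/4}.\tag{9}$$

Hence $|\partial^\beta\varphi|\le C\sqrt{\beta!}\,\varphi_2$, and therefore

$$|\partial^\beta h|\le C\sqrt{\beta!}\,P,\qquad B_k\le C\sqrt{k!}\,M.\tag{10}$$

In particular, $u$ is bounded.

*Step 1 (Derivatives of $h$).* The weight $\omega P^{-2}$ has $3a$-Lipschitz logarithm. One integration by parts, justified by (10), gives

$$B_k^2\le B_{k-1}(B_{k+1}+3aB_k)\qquad(k\ge1).$$

Let $\Omega=3\sqrt N$ and $\gamma_k=2\Omega-4ak$. Then $\gamma_k\in[\Omega,2\Omega]$ for $1\le k\le N$. Consider the maximum of $B_k/(\gamma_1\cdots\gamma_k)$ over $0\le k\le N$.

Suppose this maximum is positive and attained at some $0<k<N$. Then $B_{k-1}\le B_k/\gamma_k$ and $B_{k+1}\le\gamma_{k+1}B_k$. The last display forces $\gamma_k\le\gamma_{k+1}+3a$, which is false.

So the maximum is attained at $0$ or $N$. By (10), $B_N\Omega^{-N}\le CMe^{-N}$. We conclude that

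$$B_k\le(2\Omega)^k\,(B_0+CMe^{-N})\qquad(0\le k\le N).\tag{11}$$

*Step 2 (The commutator).* Put

$$\chi_0=\omega/P,\qquad\chi=\chi_0\ast\varphi_{a^{-2}},\qquad\tilde\chi=\chi\ast\varphi=\chi_0\ast\varphi_s,$$

where $s=1+a^{-2}\in[a^{-2},2a^{-2}]$. Since $\log\chi_0$ is $2a$-Lipschitz, (2) shows that $\chi$ and $\tilde\chi$ lie between $\chi_0/C$ and $C\chi_0$. By Cauchy–Schwarz and $\mathbb EH_\beta(\xi)^2=\beta!$,

$$|\partial^\beta\tilde\chi(y)|=s^{-|\beta|/2}\big|\mathbb E[H_\beta(\xi)\chi_0(y+\sqrt s\,\xi)]\big|\le Ca^{|\beta|}\sqrt{\beta!}\,\chi_0(y).\tag{12}$$

The Hermite expansion of $x\mapsto\chi(y+x)$ is

$$\chi(y+x)=\sum_\beta\frac{\partial^\beta\tilde\chi(y)}{\beta!}H_\beta(x).$$

By (9) and (12), its terms are bounded by $C\chi_0(y)a^{|\beta|}e^{|x|^2/4}$. It therefore holds pointwise. Since $|m|\ast\varphi_2$ is finite, we may set $x=\mu-y$ and integrate termwise against $\varphi(\mu-y)\,m(d\mu)$. This gives

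$$(\chi m)\ast\varphi=\tilde\chi h+R,\qquad R=\sum_{\beta\ne0}\frac{\partial^\beta\tilde\chi\;\partial^\beta h}{\beta!}.$$

We have $\sum_{|\beta|=k}\sqrt{k!/\beta!}\le\sum_{|\beta|=k}k!/\beta!=d^k$. Hence (12) yields

$$\|R/\chi_0\|\le C\sum_{k\ge1}\frac{(da)^kB_k}{\sqrt{k!}}.$$

For $k\le N$, use (11) and $2da\Omega=6dc_0\le1/2$. For $k>N$, use (10) and $da\le1/12$. The result is

$$\|R/\chi_0\|\le C(c_0B_0+Me^{-N}).\tag{13}$$

*Step 3 (Energy estimate).* We have

$$\int\chi\,d|m|\le C\int\chi_0\,(|m|\ast\varphi_2)\le C\int\omega<\infty.$$

So hypothesis 2 and Fubini's theorem give

$$0\ge\int\chi\,(u\ast\varphi)\,dm=\int u\tilde\chi h+\int uR.$$

By hypothesis 1 and Cauchy–Schwarz,

$$\int u\tilde\chi h\ge C^{-1}B_0^2-C\eta MB_0.$$

By hypothesis 1 and (13),

$$\Big|\int uR\Big|\le\|uP\|\,\|R/\chi_0\|\le C(B_0+\eta M)(c_0B_0+Me^{-N}).$$

Combining the last three displays,

$$B_0^2\le Cc_0B_0^2+CM(\eta+e^{-N})B_0+CM^2\eta e^{-N}.$$

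Fix $c_0$ so that $Cc_0\le1/2$. Then $B_0\le CM(\eta+e^{-N})$.

*Step 4 (Pointwise bound).* For $N<d$, the claim follows from (10). For $N\ge d$, apply the Sobolev inequality on the cube $[0,1/\Omega]^d$, where $\omega P^{-2}\ge1/C$. With (11), it gives

$$|h(0)|\le C\Omega^{d/2}\sum_{k=0}^d\Omega^{-k}B_k\le C\Omega^{d/2}M(\eta+e^{-N}).$$

Finally, $\Omega^{d/2}M=(3N/c_0)^{d/2}$. ∎

### A.4 Proof of Theorem 3.2

Here $G\le1$, and constants depend only on $d$. By Theorem 3.1, $C^{-1}\le q/p\le C$. This proves the claim when $\eta_\sigma\ge1/2$, so assume $\eta_\sigma<1/2$.

Fix $\eta\in(\eta_\sigma,1)$, and choose $r=\rho\ast\varphi$ with $|\log(r/p)|\le\eta$. Fix any point $z$, and translate it to the origin. Set

$$P=\frac p{p(0)},\qquad m=\frac{\nu-\rho}{p(0)},\qquad\theta=\frac{p\log(q/r)}{q-r},\qquad\varepsilon=\log\frac rp,$$

with $\theta=p/q$ where $q=r$. Then $h/P=(q-r)/p$ and $u=\theta h/P+\varepsilon$.

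Both $q/p$ and $r/p$ are bounded above and below, so $\theta$ is as well. By (2),

$$|m|\ast\varphi_2\le\frac{(q+r)\ast\varphi}{p(0)}\le CP.$$

By (3), $Fm=-F\rho/p(0)\le0$. Thus the hypotheses of Lemma A.3 hold, with $A$ depending only on $d$, for every integer $N$ with $1\le N\le c_0^2/G^2$.

If there is no such $N$, then $G>c_0$ and Theorem 3.1 again suffices. Otherwise, use $|u(0)|\le A|h(0)|+\eta$, take the supremum over $z$, and let $\eta\downarrow\eta_\sigma$. We obtain

$$\|u\|_\infty\le CN^{d/2}(\eta_\sigma+e^{-N}).$$

Take $N=\min\{\lceil\log(1/\eta_\sigma)\rceil,\lfloor c_0^2/G^2\rfloor\}$. Since $N^{d/2}e^{-N}\le Ce^{-N/2}$, this gives the stated bound for $\|u\|_\infty$.

Finally, $e^{-\kappa}=\int pe^u$, so $0\le\kappa\le\|u\|_\infty$. As $\log(q_\sigma/p)=u+\kappa$, the theorem follows. ∎

### A.5 Proof of Corollary 3.1

We bound $\eta_\sigma$ by truncated deconvolution, a standard device (see Kruijer et al., 2010). Let

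$$\rho_t=\sum_{j<n}\frac{(-t/2)^j}{j!}\,\Delta^jp.$$

The heat equation gives

$$\frac d{dt}(\rho_t\ast\varphi_t)=\frac{(-t/2)^{n-1}}{2(n-1)!}\,(\Delta^np)\ast\varphi_t.$$

If $|\Delta^np|\le D_np$ and $\sigma G\le1$, then (2) implies

$$|\rho_{\sigma^2}\ast\varphi_{\sigma^2}-p|\le C\,\frac{(\sigma^2/2)^n}{n!}\,D_n\,p,$$

where $C$ depends only on $d$.

In case (a), $|\Delta^jp|\le Cp$ for $j\le n$. So $\rho_{\sigma^2}>0$ for small $\sigma$, and after normalization $\eta_\sigma=O(\sigma^{2n})$.

In case (b), take $n=\lfloor1/(4\sigma^2L^2)\rfloor$. For $1\le j\le n$,

$$\frac{(\sigma^2/2)^j}{j!}L^{2j}(2j)!\le(\sigma^2L^2j)^j\le4^{-j}.$$

Hence $\rho_{\sigma^2}\ge2p/3$ and $\eta_\sigma\le C4^{-n}$. Theorem 3.2 completes both cases. ∎

### A.6 Proof of Theorem 3.3

Constants here depend on $d$ and $G$. By Theorem 3.1, $u$ is bounded.

Let $\nu_n=\nu(z_n+\cdot)/p(z_n)$. Then $(\nu_n\ast\varphi)(x)\le Ce^{G|x|}$, and so $\nu_n(B(x,1))\le Ce^{G|x|}$. Every subsequence therefore has a further subsequence along which $\nu_n\to\nu_\infty$ vaguely and $\nu_n\ast\varphi\to q_\infty=\nu_\infty\ast\varphi$ pointwise.

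By the hypothesis on $z_n$, we have $u(z_n+\cdot)\to u_\infty=\log q_\infty$ pointwise and boundedly. Hence $F(z_n+\cdot)\to F_\infty=u_\infty\ast\varphi$ locally uniformly. Passing to the limit in (3) gives $F_\infty\ge0$ and $F_\infty\nu_\infty=0$.

Apply Lemma A.3 to $u_\infty$ with

$$P=1,\qquad m=\nu_\infty-\mathrm{Leb},\qquad h=q_\infty-1,\qquad\eta=0.$$

The function $\theta=(\log q_\infty)/(q_\infty-1)$, set to $1$ where $q_\infty=1$, is bounded above and below. Since $P$ is constant, every $N$ is allowed. Letting $N\to\infty$ gives $q_\infty(0)=1$. Thus $q(z_n)/p(z_n)\to1$, which is the claim. ∎

### A.7 Proof of Theorem 3.4

The index $\alpha_v$ is unchanged by Gaussian convolution, by bounded displacement of mass, and by multiplication by a constant. Also, $\lambda\le C\lambda'$ implies $\alpha_v(\lambda)\ge\alpha_v(\lambda')$.

Inequality (5) with $k=1$ therefore gives $\alpha_v(q)\ge\alpha_v(p)$. If $(\log p)\ast\varphi\ge\log p-\Lambda$, then (6) gives $q\ast\varphi\ge e^{-\Lambda}p$, and hence equality. If $\Delta\log p\ge-L$, this condition holds with $\Lambda=L/2$, because $\log p+L|z|^2/(2d)$ is subharmonic.

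It remains to compare $\nu$ with $\lambda_\sigma$. Note that $\ell=(\log p)\ast\varphi+\frac d2\log(2\pi e)$. Put $w_Q=\sup_Qe^\ell$.

If $\nu(Q)>0$, choose $\mu\in Q$ with $F(\mu)=0$. We have

$$q(\mu+x)\ge\nu(Q)(2\pi)^{-d/2}e^{-(|x|+\sqrt d)^2/2}.$$

Therefore $0=F(\mu)\ge\log\nu(Q)-\ell(\mu)-C$, and so $\nu(Q)\le Cw_Q$.

Conversely, for $\mu,y\in Q$, inequality (6) gives

$$e^{\ell(\mu)}\le C(\nu\ast\varphi_2)(\mu)\le C(\nu\ast\varphi_3)(y).$$

Thus $w_Q\le C\int_Q\nu\ast\varphi_3$. These two bounds show that $\lambda_\sigma$ is finite and that $\alpha_v(\lambda_\sigma)=\alpha_v(\nu)=\alpha_v(q_\sigma)$. ∎

### A.8 Proof of Theorem 3.5

Use the notation of Lemma A.1(ii), with constants depending on $d$ and $G$. By (5) and (2), $q\le Cp$. In particular, an atom at $\mu$ has weight at most $C_1p(\mu)$. Put $\delta=e^{-G\sqrt d}\tau/8$.

*Step 1 (Removing a component).* We find $\nu'$ with at most $K-1$ atoms such that

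$$0\le\nu'\le2\nu,\qquad J(\nu')\le J(\nu)+\delta.$$

If $\nu$ has fewer than $K$ atoms, take $\nu'=\nu$. Otherwise we take $\nu'=\nu-\zeta$, where $\zeta$ is a signed measure with $|\zeta|\le\nu$ that agrees with $\nu$ at one atom.

Write $q'=\nu'\ast\varphi$. The function $F$ vanishes at the atoms, and $x\log x-x+1\le|x-1|$ on $[0,2]$. Hence

$$J(\nu')-J(\nu)=\int\big(q'\log(q'/q)-q'+q\big)\le\|\zeta\ast\varphi\|_1.$$

If some atom lies outside $U_{\delta/C_1}$, its weight is at most $\delta$, and we let $\zeta$ be that atom.

Otherwise we match moments, as in Ghosal and van der Vaart (2001). Choose $j=O(\log(1/\tau))$ with $(j!)^{-1/2}\le\delta$. For large enough $C$, the hypothesis gives $K>j^d\,n(\delta/C_1)$, so some unit ball contains more than $j^d$ atoms. These atoms carry a nonzero signed measure $\zeta$ that annihilates all polynomials of degree less than $j$. Choose its scale and sign so that $|\zeta|\le\nu$ and it agrees with $\nu$ at one atom.

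For unit $v$, we have $\|\partial_v^j\varphi\|_1\le\sqrt{j!}$. Also $|\zeta|(\mathbb R^d)\le1$. Taylor expansion about the center of the ball therefore gives $\|\zeta\ast\varphi\|_1\le(j!)^{-1/2}\le\delta$.

*Step 2 (Adding a component).* Let $z\in U_\tau$, and put

$$b=\exp\{((\log p)\ast\varphi)(z)\}\ge e^{-G\sqrt d}p(z)\ge8\delta.$$

Suppose that $(q\ast\varphi)(z)\le b/8$. Then $(q'\ast\varphi)(z)\le b/4$. Let $\nu''$ be $\nu'$ with an added atom of weight $b/4$ at $z$. Convexity of $J$, Jensen's inequality and $\varphi_2(0)\le1$ give

$$J(\nu'')-J(\nu')\le\frac b4\log\frac{(q'\ast\varphi)(z)+(b/4)\varphi_2(0)}b\le-\frac{b\log2}4<-\delta.$$

Thus $J(\nu'')<J(\nu)$, which contradicts minimality.

Hence $q\ast\varphi\ge p/C$ on $U_\tau$. Inequality (8) with $k=d$, together with $q\le Cp$ and (2), now gives $q\ge p/C$ on $U_\tau$. Since $\Pr_p(U_\tau)\ge1/2$, we have $1/(2C)\le\int q\le1$. The two bounds therefore transfer to $q_{\sigma,K}=q/\int q$.

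*Step 3 (Converse).* Let $r=\rho\ast\varphi$ satisfy the two bounds with constant $B$, and let $z\in U_\tau$. The atoms at distance greater than $R$ from $z$ contribute at most

$$2^{d/2}e^{-R^2/4}(r\ast\varphi)(z)\le CBe^{-R^2/4}p(z)$$

to $r(z)$. For $R$ large in terms of $d$, $G$ and $B$, this is less than $p(z)/B$. So every point of $U_\tau$ lies within distance $R$ of an atom, and $n(\tau)\le CR^dK$. ∎
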